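# Predictive dimensionality reduction to identify arbitrary nonlinear hidden dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Predictive principal component analysis (PredPCA) recovers the hidden states of a nonlinear system without labels or local minima, but its error is guaranteed to vanish only as the number of hidden states diverges. We remove this restriction by adding a penalty built from third-order prediction errors. The resulting scheme, termed SteinPCA, is still an eigenvalue problem. We prove two guarantees for Gaussian process noise and additive white observation noise of unknown distribution. First, if the state and its drift can be read linearly from the noise-free input, SteinPCA identifies both, and the state dimensionality, at the rate $T^{-1/2}$ from $T$ samples. This holds for every nonlinearity and every finite system size. Second, if they can be read only approximately, as from a wide random network, the error vanishes with the width, for any bounded nondegenerate dynamics of any fixed dimension. The first guarantee extends to non-Gaussian process noise for almost every transition map. Both follow from a linear characterization of the true state coordinates that is derived from Stein's identity.

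A learner that sees a noisy nonlinear image of a dynamical system needs to find the state variables, their number, and their law of motion. It also needs a learning rule that is certain to reach this answer. Earlier work falls into three groups.

(1) Identifiability theory shows that the answer is unique. Noise can be separated from temporally dependent signals [1,2], and Gaussian or exponential-family transitions fix the state up to an affine map [3,4]. Contrastive and predictive objectives recover the state when the observations lose no predictive information [5,6]. These guarantees concern an exact match of distributions, or the global optimum of a nonconvex objective. They do not provide an efficient way to reach it.

(2) Spectral methods have no local minima and tolerate observation noise [7–9]. For a nonlinear system, however, they return predictive or Koopman coordinates, which are generally nonlinear functions of the state. Linear recovery of the state is known for special dynamics, such as Gaussian autoregressions [10] or linear systems with observed controls [11].

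(3) Isomura and Toyoizumi [12] sought both properties at once. Their PredPCA applies PCA to the predicted input, and their asymptotic linearization theorem [13] identifies the major components with the hidden states. The theorem requires random bases, nearly isotropic mixing, and weakly dependent state coordinates. Its error variance contains a term of order $1/N_x$, where $N_x$ is the state dimensionality, and neither more samples nor more sensors reduce that term. They left open the identification of low-dimensional systems such as the Lorenz attractor, and of non-Gaussian noise distributions.

Here we show that an eigenvalue problem identifies the state at every $N_x$, under conditions that essentially ask only that a supervised linear readout could do so. To our knowledge, this is the first globally convergent method with a polynomial operation count that recovers the state coordinates when the transition nonlinearity, the observation nonlinearity, and the observation noise distribution are all unknown.

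## RESULTS

### Stein-penalized predictive principal component analysis (SteinPCA)

We consider the stationary system

$$x_{t+1}=f(x_t)+z_t,\qquad s_t=g(x_t)+\omega_t, \tag{1}$$

with $x_t\in\mathbb R^{N_x}$ and $s_t\in\mathbb R^{N_s}$. The process noise $z_t$ is Gaussian unless stated otherwise. The observation noise $\omega_t$ is independent across time and may have any distribution and magnitude. Methods A lists the standing assumptions. The learner observes only $s_t$.

Let $\phi_{t-1}$ be a vector of basis functions of observations up to time $t-1$. Both $s_t$ and $\phi_{t-1}$ are centered and whitened. Writing $\langle\cdot\rangle$ for expectation, we measure the predictability of a random scalar or vector $Y$ by

$$[Y]\equiv|\langle Y\phi_{t-1}^T\rangle|_F. \tag{2}$$

Thus, $[Y]^2$ is the variance explained by regressing $Y$ on $\phi_{t-1}$. PredPCA maximizes $[\ell^Ts_t]^2$ over unit vectors $\ell$.

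We instead seek a *pair* $a=(\ell,-b)$, where $\ell$ reads a state coordinate and $b$ reads its drift. With $w=(s_{t+1},s_t)$, its residual is $a^Tw=\ell^Ts_{t+1}-b^Ts_t$. The residual of a true pair is pure noise, so $[a^Tw]=0$. This condition is insufficient, because any nonlinear function of the state passes it when its conditional mean can also be read. One could further require a constant residual variance, but that condition is quadratic in $a$ and makes the problem nonconvex.

Two linear steps avoid this difficulty. First, we collect all quadratic statistics of the residuals that are unpredictable. Second, we require each of them to remain unpredictable after multiplication by $a^Tw$. A true pair meets this requirement: by Stein's identity [14], multiplication by $z_t$ differentiates a conditional mean, and the derivative of a constant vanishes. We will prove that no other pair meets it.

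Formally, a *test* $\tau=(M,\eta)$ comprises a symmetric $2N_s\times2N_s$ matrix and a vector in $\mathbb R^{N_s}$. The subscript 1 denotes the block belonging to $s_{t+1}$. Define

$$Q_\tau=s_{t+1}^T\big((Mw)_1-\eta\big),\qquad R_\tau=w^TMw-\eta^Ts_{t+1}, \tag{3}$$

and two quadratic forms on tests,

$$D(\tau)=[Mw]^2+[Q_\tau]^2,\qquad G(\tau)=|M|_F^2+|\eta|^2+\langle(s_t^TM_{11}s_t)^2\rangle+\langle R_\tau^2\rangle. \tag{4}$$

The form $D$ measures how far a test is from being unpredictable, and $G$ measures its size. For $\lambda>0$, let $\{\tau_k\}$ be an orthonormal basis for $G+D/\lambda$. The penalty

$$H_\lambda(a)=[a^Tw]^2+\sum_k\big[(a^Tw)R_{\tau_k}\big]^2 \tag{5}$$

is a quadratic form in $a$ and does not depend on the chosen basis. Put $S(a)=[\ell^Ts_t]^2$, and identify quadratic forms with their matrices. SteinPCA solves

$$Sa=\theta\,(I+H_\lambda/\mu)\,a,\qquad a^T(I+H_\lambda/\mu)a=1, \tag{6}$$

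where $\mu>0$. The eigenvalues $\theta_1\ge\theta_2\ge\cdots$ reveal the state dimensionality. The vectors $\ell^T$ and $b^T$ of the leading eigenvectors form the rows of the state readout $\mathbf L$ and the drift readout $\mathbf F$.

At $\mu=\infty$, equation (6) is PredPCA of the whitened input. With data, expectations are replaced by time averages. The tests span $O(N_s^2)$ dimensions, so the operation count is linear in $T$ and polynomial in $N_s$ and the number of bases.

### SteinPCA identifies systems of any finite size

A function of the state is *readable* if it equals $\ell^Tg$ almost everywhere for some $\ell$. The bases are *relevant* if, for every polynomial $Y$ of degree at most three in $w$, $[Y]=0$ implies that $\langle Y|x_t\rangle$ is constant. This is the rank condition of instrumental-variable regression. Under the hypothesis on $x$ and $f$ below, $O(N_s^3)$ random Fourier features of $s_{t-1}$ satisfy it almost surely if $s_t$ has an exponential moment (Methods D). We write $\|\cdot\|_p$ for the $L^p$ norm under the stationary distribution.

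**Theorem 1.** *Suppose that the coordinates of $x$ and $f(x)$ are readable and that the bases are relevant. Run SteinPCA on $T$ samples with $\lambda=\mu=T^{-1/2}$, and retain the eigenvalues above $T^{-1/4}$. With probability tending to one, exactly $N_x$ eigenvalues are retained. Moreover, there are matrices $\Omega$, with $\Omega$ and $\Omega^{-1}$ bounded in probability, such that*

$$\|\mathbf Lg(x)-\Omega x\|_2+\|\mathbf Fg(x)-\Omega f(x)\|_2=O_P(T^{-1/2}). \tag{7}$$

The canonical systems of [12] have $g=A\psi$ and $f=B\psi$, with $A$ of full column rank, so their drift is always readable. Readability of $x$ is necessary for any linear encoder to satisfy equation (7), even one trained on the true states. Hence, given relevant bases, *a canonical system can be identified exactly by an unsupervised linear encoder if and only if it can be identified exactly by a supervised one*. The remaining components of $\psi$ may be arbitrary measurable functions. No genericity, isotropy, or independence of state coordinates is needed.

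Higher-order statistics are indispensable here. Let $x_1,x_2$ be independent Gaussian autoregressions with unit variance and coefficients $\alpha,\alpha^2$, where $0<\alpha<1$. Take

$$g=\big(x_1,\;x_2,\;(x_1^2-1)/\sqrt2\big).$$

The autocovariance at lag $k$ is $\mathrm{diag}(\alpha^k,\alpha^{2k},\alpha^{2k})$. Exchanging the last two channels preserves every autocovariance but changes the correct readout. Therefore, any method that uses only autocovariances of the input, including PredPCA with linear bases, fails on at least one of the two systems.

The two readouts also determine the rest of the model.

**Corollary 1.** *In Theorem 1, suppose that $\omega_t$ has an exponential moment. Exact readouts of $x$ and $f$, together with the distribution of three consecutive observations, determine $f$, $g$, the process noise covariance, and the entire distribution of $\omega_t$, by the formulas in Methods D.*

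### SteinPCA has no error floor in wide observation channels

We next drop exact readability and the canonical form. Fix the hidden dynamics and consider a sequence of channels $(g_n,\omega^{(n)})$ of arbitrary dimensions. A centered function $h(x)$ is *asymptotically readable* if there are vectors $\ell_n$ with

$$\|\ell_n^Tg_n-h\|_6\to0,\qquad \sup_n\|\ell_n^T\omega^{(n)}\|_6<\infty.$$

It is *cleanly readable* if the last norm can also be made to vanish. Linear bases suffice in this setting.

**Theorem 2.** *Suppose that $f$ is bounded and that $\phi_{t-1}$ includes $s_{t-1}$. Suppose that all centered polynomials of degree at most two in $x$, and all centered polynomials in $f(x)$, are asymptotically readable. Run SteinPCA on the population moments. If $\lambda_n\to0$ slowly enough, and then $\mu_n\to0$ slowly enough, the following hold.*

*(a) There is a constant $\theta_*>0$, independent of the tuning, such that $\liminf_n\theta_{N_x}\ge\theta_*$. Moreover, $\theta_{N_x+1}\to0$.*

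*(b) The leading $N_x$ eigenvectors satisfy*

$$\sup_x\big|\langle\mathbf Ls_{t+1}|x_t=x\rangle-\Omega_nf(x)\big|\to0, \tag{8}$$

*for matrices $\Omega_n$ that are eventually bounded and have bounded inverses.*

*(c) If the coordinates of $x$ and $f$ are cleanly readable, then*

$$\|\mathbf Ls_t-\Omega_nx_t\|_2+\|\mathbf Fs_t-\Omega_nf(x_t)\|_2\to0.$$

Precisely, there is a sequence $\delta_n\to0$ such that any $\lambda_n\to0$ with $\lambda_n>\delta_n$ is allowed. Given $\lambda_n$, there is a sequence $\delta_n'\to0$ such that any $\mu_n\to0$ with $\mu_n>\delta_n'$ is allowed. At fixed $n$, the matrices in equation (6) depend continuously on the moments. The conclusions therefore hold in probability for sample moments when $T$ grows fast enough with $n$.

By equation (8), $\mathbf Ls_{t+1}$ can replace the unavailable label $\Omega_nx_{t+1}$ in any least-squares prediction from the past, linear or nonlinear. In particular, its regression on $\phi_t$ gives the supervised state predictor in equation (21) of [12], with no linearization error in the limit.

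The hypotheses hold for the random networks that motivated the linearization theorem.

**Corollary 2.** *Let $\rho$ be bounded, continuous, and nonconstant, and let $\chi:\mathbb R^{N_x}\to\mathbb R^k$ be measurable and injective. Let $\psi_n(x)$ be the centered vector $(\rho(\xi_j^T\chi(x)+r_j))_{j\le n}$, where the $(\xi_j,r_j)$ are independent draws from a nondegenerate Gaussian distribution. Let $g_n=A_n\psi_n$ for any $A_n$ of full column rank. Suppose that, for all $v$,*

$$\|v^TA_n^+\omega^{(n)}\|_6\le\Lambda\|v^T\psi_n\|_6+\epsilon_n\sqrt n\,|v|,\qquad \Lambda<\infty,\quad\epsilon_n\to0. \tag{9}$$

*Then, almost surely, the readability hypotheses of Theorem 2 hold for every bounded $f$. Those of part (c) hold if $\Lambda=0$.*

Taking $\chi(x)=x$ gives the two-layer observation model of [12,13]. The dynamics may be, for example, a noisy Lorenz map saturated outside a large ball. Equation (9) holds with $\Lambda=0$ for independent sensor noises with bounded sixth moments, when $A_n^+$ is bounded. It also allows $\omega_t=\Lambda g_n(x_t')$, where $x_t'$ is an independent draw from the stationary distribution. Such noise exceeds the signal in every direction when $\Lambda>1$, and cannot be averaged out across sensors.

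If the noise distribution is known and has a nonvanishing characteristic function, Corollary 2 also covers *any* injective $g$ with a fixed number of sensors. In that case the learner constructs the wide channel itself (Methods F).

### SteinPCA tolerates non-Gaussian process noise

Let $V$ be the span of the constant function and the components of $g$.

**Theorem 3.** *Let $z_t$ have zero mean and an everywhere positive density. Suppose that $V$ contains the coordinates of $x$, that $g$ is real-analytic on some nonempty open set, and that $m\mapsto\langle g(m+z)\rangle$ is real-analytic on $\mathbb R^{N_x}$. For Lebesgue-almost every $f\in V^{N_x}$, the conclusions of Theorem 1 hold whenever the bases are relevant and the other standing assumptions hold.*

## DISCUSSION

PredPCA selects the hidden states by their variance, and this criterion needs high dimensionality. SteinPCA selects them by the way process noise enters the system, which works in any dimension. Because additive observation noise changes conditional second and third cumulants only by constants, the same criterion applies to arbitrarily noisy data.

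Several ingredients are established. Past observations serve as instruments in [7–9], and null spaces yield Koopman-invariant subspaces in [15]. Process noise fixes the latent coordinates in [5,16]. Lifting a quadratic condition to a linear condition on matrices is familiar from blind source separation [17]. Recovery of a linearly readable state by convex optimization appears in [11], for linear dynamics with observed controls. The deconvolution in Corollary 1 follows Kotlarski [18], and identifiability results of that kind appear in [1,2,4]. The new step is the third-order condition that returns from the lifted space to the true readouts by linear algebra, together with its stability as the channel grows.

The results have limitations. The constant in equation (7) depends on the conditioning of the moment matrices, which we have not bounded in terms of system size. Theorem 2 gives neither a rate nor explicit tuning sequences, and Corollary 1 gives no rate. We do not obtain exact recovery when the channel is fixed, the state is unreadable, and the noise distribution is unknown. For non-Gaussian process noise, only the generic finite case is proved. This work contains no simulations.

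In summary, the aim of PredPCA, identification of a nonlinear system by an analytically solvable linear learner, can be met without a large number of hidden states.

## METHODS

Methods A and B define the system and derive the identities used throughout. Methods C and D prove Theorem 1 and Corollary 1. Methods E and F prove Theorem 2 and Corollary 2. Methods G proves Theorem 3.

### A. System

We assume the following.

- The noises $z_t\sim\mathcal N(0,\Sigma_z)$, with $\Sigma_z\succ0$, are independent across time and of the past. The noises $\omega_t$ are centered, independent and identically distributed, and independent of the state process. Their covariance is $\Sigma_\omega$.
- The process is stationary, with $\langle|x_t|^2\rangle<\infty$. We center it so that $\langle x\rangle=\langle f\rangle=0$ and $\langle g\rangle=0$.
- The maps $f$ and $g$ are measurable. Near at least one point, $f$ is continuously differentiable with invertible Jacobian.
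- The bases depend on finitely many lags. Both $s_t$ and $\phi_t$ have finite eighth moments, and directions of zero variance are discarded before whitening.
- Time averages of monomials of degree at most four in $(w,\phi_{t-1})$ converge at the rate $O_P(T^{-1/2})$.

The last assumption is automatic for bounded $f$ and Gaussian $z_t$, because Doeblin's condition then gives geometric uniform mixing.

A linear change of hidden coordinates makes $\Sigma_z=I$. Write $m_t=f(x_t)$, let $\nu$ be its distribution, and let $\mathcal M$ be the support of $\nu$. The stationary density $\pi$ is everywhere positive, so $\mathcal M$ has interior points by the inverse function theorem. Define

$$Ph(m)=\langle h(m+z)\rangle.$$

Let $\mathrm{Cov}_m$ and $\kappa_m$ denote the covariance and third joint cumulant under $x\sim\mathcal N(m,I)$.

**Lemma 1.** *For $h\in L^{6/5}(\pi)$, the function $Ph$ is entire, and $|Ph|\le C\|h\|_{6/5}$ on each complex ball, with $C$ independent of $h$. Weak convergence of $h_n$ implies locally uniform convergence of $Ph_n$. If $Ph$ is constant on $\mathcal M$, then $h$ is constant. Finally,*

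$$\mathrm{Cov}_m(x_i,h)=\partial_iPh(m). \tag{10}$$

*Proof.* Let $\gamma$ be the standard Gaussian density. Jensen's inequality gives

$$\pi(x)=\int\gamma(x-m)\,\nu(dm)\ge e^{-\langle|m_t|^2\rangle/2}\gamma(x).$$

Thus, $L^p(\pi)$ embeds continuously in $L^p(\gamma)$. Now

$$Ph(m)=e^{-m^Tm/2}\int h(x)e^{m^Tx}\gamma(x)\,dx.$$

Hölder's inequality gives analyticity and the bound. Weak convergence gives pointwise convergence, which is locally uniform by Montel's theorem. An entire function that is constant on $\mathcal M$ is constant everywhere, and the Laplace transform is injective. Differentiation gives equation (10), which is Stein's identity. ∎

### B. Derivation of the third-order condition

For a pair $a=(\ell,-b)$, put $h=\ell^Tg$ and $\beta=b^Tg$. Put $u=Pg$, so that

$$\bar w\equiv\langle w|x_t\rangle=(u(m_t),g(x_t)),\qquad a^T\bar w=Ph(m_t)-\beta(x_t).$$

For a test $\tau$, let $y_\tau(x)=\langle s_t^TM_{11}s_t|x_t=x\rangle$, and define

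$$\begin{aligned}
q_\tau&=Py_\tau-u^TM_{11}u-\eta^Tu,\\
\Gamma_\tau h(m)&=\mathrm{Cov}_m\big(h,\;y_\tau-(2M_{11}u(m)+\eta)^Tg\big),\\
v_a(m)&=\big(\mathrm{Cov}_m(g,h)+\Sigma_\omega\ell,\;-\Sigma_\omega b\big).
\end{aligned}$$

The symbol $\doteq$ means equality up to an additive constant. We have

$$\langle Q_\tau|x_t\rangle=q_\tau(m_t)+u(m_t)^T(M\bar w)_1, \tag{11}$$

$$\langle(a^Tw)R_\tau|x_t\rangle\doteq\Gamma_\tau h(m_t)+2v_a(m_t)^TM\bar w+(a^T\bar w)\langle R_\tau|x_t\rangle, \tag{12}$$

$$\Gamma_\tau x_i=\partial_iq_\tau. \tag{13}$$

Equation (11) follows by expanding $Q_\tau$, and equation (13) follows from equation (10).

For equation (12), write $\tilde w=w-\bar w$. The part $a^T\bar w$ of $a^Tw$ gives the last term. Up to a function of $x_t$,

$$R_\tau=\tilde w^TM\tilde w-\eta^T\tilde w_1+2\tilde w^TM\bar w.$$

Since $\mathrm{Cov}(w|x_t)a=v_a(m_t)$, multiplying the final summand by $a^T\tilde w$ gives the middle term. Given $x_t$, the vector $\tilde w$ is the sum of the independent centered vectors $(g(x_{t+1})-u(m_t),0)$ and $(\omega_{t+1},\omega_t)$. Their second and third moments add. The first vector contributes $\Gamma_\tau h(m_t)$, and the second contributes a constant.

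A *product test* has $M=(a'a''^T+a''a'^T)/2$. If $a'$, $a''$, and $\eta$ read $h'$, $h''$, and $h'''$, respectively, then

$$\begin{aligned}
q_\tau(m)&\doteq\mathrm{Cov}_m(h',h'')-Ph'''(m),\\
\Gamma_\tau h(m)&=\kappa_m(h,h',h'')-\mathrm{Cov}_m(h,h'''),\\
\langle R_\tau|x_t\rangle&\doteq q_\tau(m_t)+(a'^T\bar w)(a''^T\bar w).
\end{aligned} \tag{14}$$

In particular, let $p$ be a polynomial and take $h'=x_i$, $h''=p$, and $h'''\doteq\partial_ip$. Then $q_\tau$ is constant by equation (10), and $\Gamma_\tau h$ equals

$$J_{i,p}h(m)\equiv\kappa_m(h,x_i,p)-\mathrm{Cov}_m(h,\partial_ip).$$

These tests exclude every nonlinear function.

**Lemma 2.** *Let $h\in L^2(\pi)$. If $J_{i,x_j}h$ is constant on $\mathcal M$ for all $i,j$, then $h$ is a polynomial of degree at most two. If, in addition, $J_{i,h}h$ is constant on $\mathcal M$ for all $i$, then $h$ is affine.*

*Proof.* Equation (10) gives $\kappa_m(h,x_i,p)=\partial_i\mathrm{Cov}_m(h,p)$. Hence, $J_{i,x_j}h=\partial_i\partial_jPh$. By analyticity, $Ph$ has degree at most two. The operator $P$ is injective and maps such polynomials onto themselves, so $h$ also has degree at most two.

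Let $K$ be its Hessian. Since $\partial_i\mathrm{Var}_m(h)=2\,\mathrm{Cov}_m(h,\partial_ih)$,

$$J_{i,h}h(m)=\mathrm{Cov}_m(h,\partial_ih)=(K\nabla h(m))_i.$$

The Jacobian of this vector is $K^2$. Constancy on $\mathcal M$ gives $K^2=0$, and $K=0$ by symmetry. ∎

### C. The null space of the penalty consists of the true pairs

We prove Theorem 1. Let $H_0=\lim_{\lambda\to0}H_\lambda$, which is equation (5) with the sum taken over a $G$-orthonormal basis of $\ker D$. We claim that

$$\ker H_0=\mathcal K\equiv\{(\ell,-b):\ \ell^Tg=c^Tx,\ \ b^Tg=c^Tf\ \text{ for some }c\}. \tag{15}$$

Given $x_t$, the vector $w$ is independent of $\phi_{t-1}$. With relevance, this shows that a polynomial $Y$ of degree at most three satisfies $[Y]=0$ exactly when $\langle Y|x_t\rangle$ is constant. By equation (11) and analyticity, $D(\tau)=0$ therefore means that $M\bar w=0$ and $q_\tau$ is constant.

Let $a\in\mathcal K$. Then $a^T\bar w=0$. For $\tau\in\ker D$, equations (12) and (13) give

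$$\langle(a^Tw)R_\tau|x_t\rangle\doteq c^T\nabla q_\tau(m_t)=0.$$

Thus, $H_0(a)=0$.

Conversely, let $H_0(a)=0$. Then $a^T\bar w=0$, that is, $\beta=Ph\circ f$. By equation (12), $\Gamma_\tau h$ is constant on $\mathcal M$ for every $\tau\in\ker D$.

Choose true pairs $a'$ and $a''$ for $x_i$ and $x_j$, and set $\eta=0$. This product test lies in $\ker D$, so Lemma 2 shows that $h$ has degree at most two. The centered derivative $\partial_ih-\langle\partial_ih\rangle$ is now linear and hence readable. Let $\eta$ read it, keep $a'$, and take $a''=a$. This product test also lies in $\ker D$, so $h$ is affine by Lemma 2. Centering gives $h=c^Tx$ and $\beta=c^Tf$, which proves equation (15).

On $\mathcal K$ we have $S(a)=[c^Tx_t]^2\equiv c^T\Sigma_x^{\rm Pred}c$. Relevance makes $\Sigma_x^{\rm Pred}$ positive definite.

It remains to control sampling errors. Put $\epsilon=T^{-1/2}$, and use hats for empirical quantities. All moments have errors $O_P(\epsilon)$, including after empirical centering and whitening. We can write

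$$\hat G^{-1/2}\hat D\hat G^{-1/2}=\hat Z^T\hat Z,\qquad \hat Z=Z+O_P(\epsilon).$$

This matrix has $\dim\ker D$ eigenvalues of order $O_P(\epsilon^2)$, and the others converge to positive limits. The spectral projector of the former is within $O_P(\epsilon)$ of the projector onto $\ker Z$. Hence, $(I+\hat Z^T\hat Z/\epsilon)^{-1}$ is also within $O_P(\epsilon)$ of that projector, and

$$\hat H\equiv\hat H_\epsilon=H_0+O_P(\epsilon),\qquad \hat H\succeq0.$$

On $\mathcal K$, the form $I+\hat H/\epsilon$ is $O_P(1)$, while $S$ has rank $N_x$. The min–max principle gives $1/\theta_{N_x}=O_P(1)$.

Let $\mathcal K_0\subset\mathcal K$ be the subspace with $c=0$. It is annihilated by $S$, and $\mathcal K_0\oplus\mathcal K^\perp$ has codimension $N_x$. Every $a$ in this subspace that is normalized as in equation (6) has $|a|\le1$ and $H_0(a)=O_P(\epsilon)$. Its $\mathcal K^\perp$ component thus has squared norm $O_P(\epsilon)$, so $\hat S(a)=O_P(\epsilon)$ uniformly. Therefore, $\theta_{N_x+1}=O_P(\epsilon)$, and the threshold $T^{-1/4}$ selects the correct dimension.

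Each retained eigenvector satisfies

$$\hat Ha=\epsilon(\hat Sa/\theta-a)=O_P(\epsilon).$$

Thus, $H_0a=O_P(\epsilon)$, and $a$ lies within $O_P(\epsilon)$ of $\mathcal K$. Let the rows of $\Omega$ be the vectors $c^T$ of the projections onto $\mathcal K$. Then $\Omega=O_P(1)$, and equation (7) follows. Finally,

$$\mathrm{diag}(\theta_1,\dots,\theta_{N_x})=\Omega\Sigma_x^{\rm Pred}\Omega^T+O_P(\epsilon)$$

gives $\Omega^{-1}=O_P(1)$. ∎

### D. Random bases are relevant, and the readouts determine the system

Let $L$ and $F$ be exact readouts, so that $Lg=x$ and $Fg=f$. Denote the characteristic function of $\omega_t$ by $c_\omega$.

*Relevance.* The centered conditional means $r(x_t)=\langle Y|x_t\rangle-\langle Y\rangle$ of polynomials of degree at most three form a space of dimension at most $\binom{2N_s+3}{3}$. For a nonzero $r$ in this space,

$$\langle r(x_t)e^{i\xi^Ts_{t-1}}\rangle=c_\omega(\xi)\,\langle Pr(m_{t-1})e^{i\xi^Tg(x_{t-1})}\rangle.$$

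Because $m_{t-1}=Fg(x_{t-1})$, Lemma 1 shows that the last factor is the Fourier transform of a nonzero signed measure. If $s_t$ has an exponential moment, both factors are real-analytic, so their product is nonzero almost everywhere.

Draw $\xi$ from a nondegenerate Gaussian distribution and a phase $\vartheta$ uniformly. The feature $\cos(\xi^Ts_{t-1}+\vartheta)$ is then correlated with $r(x_t)$ almost surely. Each new feature thus reduces the dimension of the uncorrelated subspace, and $\binom{2N_s+3}{3}$ features suffice. Without exponential moments, each draw succeeds with positive probability if $c_\omega$ is nonzero on a dense set. Finitely many features then suffice almost surely.

*Proof of Corollary 1.* We work in the coordinates fixed by $L$, where $\Sigma_z$ need not be $I$. Let $c_F$ be the characteristic function of $F\omega_t$. We have

$$Fs_t=m_t+F\omega_t,\qquad e_t\equiv Ls_{t+1}-Fs_t=z_t+L\omega_{t+1}-F\omega_t.$$

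Near $\xi=0$, independence gives

$$i\nabla\log c_F(\xi)=\langle e_te^{i\xi^TFs_t}\rangle\big/\langle e^{i\xi^TFs_t}\rangle.$$

By analyticity, this determines $c_F$ everywhere, and $c_F$ is nonzero on a dense set. For an integrable function $Y$ of $(s_{t+1},s_{t+2})$, the ratio $\langle Ye^{i\xi^TFs_t}\rangle/c_F(\xi)$ is the Fourier transform of $\langle Y|m_t=m\rangle\,\nu(dm)$. We thereby obtain $\nu$, $Pg$, $Pf=FPg$, and

$$\mathrm{Cov}(Ls_{t+2},Ls_{t+1}\,|\,m_t=m)=\nabla Pf(m)\,\Sigma_z,$$

where $\nabla Pf$ is the Jacobian. These functions extend analytically from $\mathcal M$.

The last equation determines $\Sigma_z$. Otherwise, some nonzero vector would lie in the kernel of $\nabla Pf(m)$ for all $m$. Injectivity of $P$ would make $f$ invariant along that direction, contradicting Methods A.

Now $P$ is known, and we obtain $g=P^{-1}(Pg)$, $f=Fg$, and $\pi=\nu*\mathcal N(0,\Sigma_z)$. Finally,

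$$c_\omega(\xi)=\langle e^{i\xi^Ts_t}\rangle/\langle e^{i\xi^Tg(x_t)}\rangle$$

near zero, which determines $c_\omega$ by analyticity. ∎

### E. The third-order condition is stable as the channel grows

We prove Theorem 2. Here $\mathcal M$ is compact, and $\pi$ has all moments. Constants are independent of $n$, and we often omit that index. The arrow $\rightharpoonup$ denotes weak convergence, in $L^{6/5}(\pi)$ unless stated otherwise.

Whitening gives $\|\ell^Tg\|_2\le\|\ell^Ts_t\|_2=|\ell|$ and $\Sigma_\omega\preceq I$. In particular, the vectors in the definition of asymptotic readability are bounded.

**Lemma 3.** *Let $Y_n$ be functions of $(x_t,w)$, and suppose that $r_n(x_t)=\langle Y_n|x_t\rangle-\langle Y_n\rangle$ is bounded in $L^{6/5}(\pi)$. Then*

$$[Y_n]\to0\iff r_n\rightharpoonup0\iff\sup_{\mathcal M}|Pr_n|\to0.$$

*Proof.* The second condition implies the third by Lemma 1. Since $\langle Y_n\phi_{t-1}\rangle=\langle Pr_n(m_{t-1})\phi_{t-1}\rangle$, Bessel's inequality gives

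$$[Y_n]^2\le\int(Pr_n)^2d\nu. \tag{16}$$

Thus, the third condition implies the first.

Suppose that $[Y_n]\to0$, and let $r$ be a weak limit of a subsequence. Let $p$ be a polynomial with $\int p\,d\nu=0$, and let $\ell_n$ read $p\circ f$ asymptotically. Because $\phi_{t-1}$ includes $s_{t-1}$,

$$\Big|\int p\,Pr\,d\nu\Big|=\lim|\langle Y_n\,\ell_n^Ts_{t-1}\rangle|\le\limsup|\ell_n|\,[Y_n]=0.$$

Polynomials are dense in $L^2(\nu)$, so $Pr$ is constant on $\mathcal M$. By Lemma 1 and centering, $r=0$. ∎

Fix pairs $a_n^i$ that asymptotically read $x_i$ and $f_i$. For part (c), choose them to read cleanly.

**Step 1: true pairs have vanishing penalty.** We show that $H_{\lambda_n}(a_n^i)\to0$ whenever $\lambda_n\to0$. Write $a=a_n^i$. Lemma 1 gives $\|a^T\bar w\|_6\to0$, so $[a^Tw]\to0$.

Take any sequence of tests with $G(\tau)+D(\tau)/\lambda_n\le1$. By Lemma 1 and Hölder's inequality, $u$, $v_a$, and $q_\tau$ are uniformly bounded on complex balls. They are therefore uniformly Lipschitz on $\mathcal M$. Similarly,

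$$\sup_{\mathcal M}|\Gamma_\tau h|\le C\|h\|_6\qquad\text{for every }h\in L^6(\pi).$$

Because $\mathrm{Cov}(w)\preceq2I$, we have $\langle|M\bar w|^2\rangle\le2$. Also, $[Mw]^2\le\lambda_n$. Lemma 3 thus gives $c_n^TM\bar w\rightharpoonup0$ for every bounded sequence of vectors $c_n$.

It follows that

$$v_n(m_t)^TM\bar w\rightharpoonup0 \tag{17}$$

for any uniformly bounded, uniformly Lipschitz vector fields $v_n$ on $\mathcal M$. To see this, divide $\mathcal M$ into finitely many cells of diameter at most $\varepsilon$, and replace $v_n$ by one of its values on each cell. The resulting sum converges weakly to zero, and the $L^2$ error is at most $C\varepsilon$.

Since $[Q_\tau]\to0$, Lemma 3 and equations (11) and (17) give $q_\tau(m_t)-\langle Q_\tau\rangle\rightharpoonup0$. By Montel's theorem, every subsequence of $q_\tau$ has a further subsequence that converges on complex balls. Its limit is constant on $\mathcal M$, and hence everywhere. Therefore, $\nabla q_\tau\to0$ uniformly on $\mathcal M$.

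Now consider the three terms of equation (12).

- By equation (13), the first is $\partial_iq_\tau+O(\|h-x_i\|_6)$, which vanishes uniformly.
- The second converges weakly to zero by equation (17).
- The third vanishes in $L^{3/2}$, because $\|a^T\bar w\|_6\to0$ and $\|R_\tau\|_2\le1$.

Let $r_{n,\tau}$ be the centered conditional mean of $(a^Tw)R_\tau$. We have shown that $r_{n,\tau}\rightharpoonup0$ for every sequence of tests in the unit ball of $G+D/\lambda_n$. Lemma 3 gives

$$\varepsilon_n\equiv\sup_{\tau\text{ in the unit ball}}\ \sup_{\mathcal M}|Pr_{n,\tau}|\to0.$$

For each $m$, the map $\tau\mapsto Pr_{n,\tau}(m)$ is a linear functional of norm at most $\varepsilon_n$. Equation (16) therefore yields

$$\sum_k[(a^Tw)R_{\tau_k}]^2\le\int\sum_k\big(Pr_{n,\tau_k}\big)^2d\nu\le\varepsilon_n^2.$$

This bound does not depend on the number of tests, and it completes Step 1.

**Step 2: pairs with vanishing penalty are asymptotically true.** Fix a basis of the centered polynomials of degree at most two. For each $i$ and each $p$ in this basis, form a product test as follows. Take $a'=a_n^i$, let $a''$ asymptotically read $p$ and $Pp\circ f$, and let $\eta$ asymptotically read $\partial_ip-\langle\partial_ip\rangle$. The hypotheses provide these readouts.

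The sixth-moment bounds keep $G(\tau)$ bounded. Both $a'^T\bar w$ and $a''^T\bar w$ vanish in $L^6$. By equations (10) and (14), the oscillation of $q_\tau$ on $\mathcal M$ tends to zero. Equation (11) then gives $D(\tau)\to0$. Let $\delta_n$ be the maximum of $D$ over these finitely many tests, and assume $\lambda_n>\delta_n$.

Suppose that $|a_n|\le1$ and $H_{\lambda_n}(a_n)\to0$. Pass to a subsequence on which $h_n$ and $\beta_n$ converge weakly in $L^2(\pi)$, to $h$ and $\beta$. We claim that

$$h=c^Tx,\qquad\beta=c^Tf\qquad\text{for some }c. \tag{18}$$

Lemma 3 gives $a_n^T\bar w\rightharpoonup0$, so $\beta=Ph\circ f$. For each of the above tests, the Cauchy–Schwarz inequality gives

$$[(a_n^Tw)R_\tau]^2\le H_{\lambda_n}(a_n)\big(G(\tau)+D(\tau)/\lambda_n\big)\to0.$$

Again, consider the three terms of equation (12).

- The first converges uniformly on $\mathcal M$ to $J_{i,p}h$, by equation (14) and Lemma 1. Here we use that a weakly convergent $L^2$ sequence, multiplied by two strongly convergent $L^6$ sequences, converges weakly in $L^{6/5}$.
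- The second equals $(v_{a_n}^Ta')(a''^T\bar w)+(v_{a_n}^Ta'')(a'^T\bar w)$. The coefficient $v_{a_n}^Ta'$ is $\mathrm{Cov}_m(h_n,h')$ plus a bounded constant, so it is bounded on $\mathcal M$. The same holds for $v_{a_n}^Ta''$. This term thus vanishes in $L^6$.
- By equation (14), $\langle R_\tau|x_t\rangle$ is a bounded constant plus a term that vanishes in $L^3$. Since $a_n^T\bar w$ is bounded in $L^2$ and converges weakly to zero, the third term converges weakly to zero.

Lemma 3 now shows that $J_{i,p}h$ is constant on $\mathcal M$. By linearity, this holds for every $p$ of degree at most two. Lemma 2 proves equation (18).

**Step 3: eigenvalues and eigenvectors.** Set $\delta_n'=\max_iH_{\lambda_n}(a_n^i)^{1/2}$, which vanishes by Step 1. Let $\mu_n\to0$ with $\mu_n>\delta_n'$, and define

$$\|a\|_*^2=|a|^2+H_{\lambda_n}(a)/\mu_n.$$

Step 2 applies to every sequence with $\|a_n\|_*\le1$. Moreover, $a_c=\sum_ic_ia_n^i$ satisfies $\|a_c\|_*=|a_c|+o(1)$ uniformly over bounded $c$.

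Write $a_c=(\ell_c,-b_c)$, with $|c|=1$. Using $b_c^Ts_{t-1}$ as a predictor gives

$$|b_c|\,[\ell_c^Ts_t]\ge\langle(\ell_c^Ts_t)(b_c^Ts_{t-1})\rangle=\mathrm{Var}(c^Tm_t)+o(1).$$

The covariance of $m_t$ is positive definite, and $|a_c|$ is bounded. The min–max principle gives the lower bound on $\theta_{N_x}$.

The span of the leading $N_x+1$ eigenvectors contains an $a_n$ with $\|a_n\|_*=1$ and $\langle h_nx\rangle=0$. By Step 2, $h_n\rightharpoonup0$. Lemma 3 gives $\theta_{N_x+1}\le S(a_n)\to0$, which proves (a).

Define the bounded matrices $\Omega_n=\langle\mathbf Lg\,x^T\rangle\langle xx^T\rangle^{-1}$. Applying Step 2 to arbitrary subsequences gives

$$\mathbf Lg-\Omega_nx\rightharpoonup0,\qquad\mathbf Fg-\Omega_nf\rightharpoonup0 \tag{19}$$

weakly in $L^2(\pi)$. Lemma 1 then gives equation (8). By Lemma 3, uniformly over unit vectors $c$,

$$\theta_{N_x}\le[c^T\mathbf Ls_t]^2\le\|c^T\Omega_nx\|_2^2+o(1).$$

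Thus, $\Omega_n^{-1}$ is eventually bounded, which proves (b).

For (c), let $a$ be the $k$-th eigenvector, with $k\le N_x$, and put $a^\circ=\sum_i(\Omega_n)_{ki}a_n^i$. Equation (19) and Lemma 3 give $S(a-a^\circ)\to0$. Multiplying equation (6) by $(a-a^\circ)^T$ shows that the $*$-inner product of $a$ and $a-a^\circ$ vanishes. Hence,

$$|a|\le\|a\|_*=1\le\|a^\circ\|_*+o(1)=|a^\circ|+o(1).$$

The two readouts of $a^\circ$ approach $(\Omega_nx)_k$ and $(\Omega_nf)_k$ in $L^2$, including their noise. Together with whitening and equation (19), this gives $a^Ta^\circ=|a^\circ|^2+o(1)$. Therefore,

$$|a-a^\circ|^2=|a|^2-|a^\circ|^2+o(1)\to0,$$

which proves (c). ∎

### F. Wide random networks make every function readable

We prove Corollary 2 using the following result [19, Theorem 1]. For a bounded nonconstant $\rho$, the functions $y\mapsto\rho(\xi^Ty+r)$ span a dense subspace of $L^p$, for every finite Borel measure on $\mathbb R^k$ and every $1\le p<\infty$.

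For a bounded measurable function $\alpha(\xi,r)$, let $h_\alpha$ be the centered version of

$$\mathrm E_{\xi,r}\big[\alpha(\xi,r)\,\rho(\xi^T\chi(x)+r)\big].$$

These functions are dense in the centered subspace of $L^6(\pi)$. Indeed, suppose that a centered $y\in L^{6/5}(\pi)$ annihilates all of them. Then $\langle y\,\rho(\xi^T\chi+r)\rangle=0$ for almost every $(\xi,r)$, and for every $(\xi,r)$ by continuity. Since $\chi$ is injective, $y$ is a measurable function of $\chi(x)$. Applying the cited result to the distribution of $\chi(x)$ gives $y=0$.

Set $v_j=\alpha(\xi_j,r_j)/n$ and $\ell_n=(A_n^+)^Tv$. The strong law of large numbers in the separable Banach space $L^6(\pi)$ gives

$$\ell_n^Tg_n=v^T\psi_n\to h_\alpha\quad\text{almost surely},\qquad \sqrt n\,|v|\le\sup|\alpha|.$$

Choose countably many $\alpha$ for which the $h_\alpha$ are dense, so that all these limits hold on one event of probability one. For any centered $h\in L^6(\pi)$, pass through approximating functions $\alpha$ so slowly that $\ell_n^Tg_n\to h$ and $\epsilon_n\sup|\alpha|\to0$. Equation (9) then gives

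$$\limsup\|\ell_n^T\omega^{(n)}\|_6\le\Lambda\|h\|_6.$$

For bounded $f$, all the required polynomials belong to $L^6(\pi)$. ∎

For a fixed injective $g$ and a known, nonvanishing $c_\omega$, apply this result with $\chi=g$, $\rho=\cos$, $A_n=I$, and no noise. With linear bases, every moment that SteinPCA needs is a finite linear combination of values of the characteristic function of $(g(x_{t-1}),g(x_t),g(x_{t+1}))$. Each value equals the corresponding observable one divided by three values of $c_\omega$. Thus, the moments are computable from the data, and Theorem 2(c) recovers the inverse of $g$, up to $\Omega_n$, in mean square.

### G. Generic transitions remove the need for Gaussian process noise

We prove Theorem 3. Let $P$ now denote averaging over the non-Gaussian noise. We first show that, for almost every $f\in V^{N_x}$,

$$v\in V\ \text{ and }\ Pv\circ f\in V\quad\Longrightarrow\quad Pv\text{ is affine}. \tag{20}$$

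This property is unaffected by centering.

We construct one such $f$ by an initial-term argument. Let $O$ be a ball on which $g$ is analytic. Order the Taylor exponents at its center by total degree, and then lexicographically. For an analytic function $v$ that is nonzero on $O$, let $\mathrm{in}(v)$ be its least exponent. Initial exponents add under multiplication. The set $E$ of initial exponents of functions in $V$ is finite and contains the coordinate unit vectors.

Choose linearly independent $\gamma_1,\dots,\gamma_{N_x}\in E$ with the largest possible sum of degrees. Choose $f^0\in V^{N_x}$ with $\mathrm{in}(f_i^0)=\gamma_i$. This map vanishes at the center of $O$.

Let $U$ be analytic and non-affine, and let $U'$ be $U$ minus its affine Taylor part at zero. The exponents $\sum_i\alpha_i\gamma_i$ are distinct for distinct multi-indices $\alpha$. Therefore,

$$\mathrm{in}(U'\circ f^0)=\sum_i\alpha_i\gamma_i\qquad\text{for some }|\alpha|\ge2.$$

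This exponent cannot belong to $E$. Otherwise, substituting it for a $\gamma_i$ with $\alpha_i>0$ would preserve independence and increase the sum of degrees. Hence, $U\circ f^0$ does not agree on $O$ with any member of $V$.

Let $U_1,\dots,U_k$ be a basis of $PV$ modulo affine functions. The functions $U_j\circ f^0$, together with a basis of $V|_O$, are linearly independent on $O$. Their evaluation determinant is therefore nonzero at some finite set of points in $O$. This determinant is analytic in $f\in V^{N_x}$, so it is nonzero for almost every $f$. This proves equation (20).

Fix such an $f$. Relevance implies that

$$Ph\circ f=0\quad\Longrightarrow\quad h=0\qquad\text{for readable }h, \tag{21}$$

because the readout of $h(x_t)$ is then uncorrelated with the past. If $a^T\bar w=0$, equation (20) shows that $Ph$ is affine. Since $P$ fixes affine functions, equation (21) and centering give $h=c^Tx$. Thus, $[a^Tw]=0$ holds exactly when $a\in\mathcal K$, and $\ker H_0\subset\mathcal K$.

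For the reverse inclusion, let $D(\tau)=0$. Every column of $M$ lies in $\mathcal K$, so $M=\sum_j\sigma_ja_ja_j^T$ with $a_j\in\mathcal K$. Each $a_j^Tw$ is a linear function of $(z_t,\omega_t,\omega_{t+1})$. Each $\ell_j^Ts_{t+1}$ is a linear function of those noises and $m_t$. Consequently,

$$\langle s_{t+1}^T(Mw)_1|x_t\rangle=\sum_j\sigma_j\langle(\ell_j^Ts_{t+1})(a_j^Tw)|x_t\rangle$$

is constant. The condition $[Q_\tau]=0$ now gives $P(\eta^Tg)\circ f=0$, and $\eta^Tg=0$ by equation (21).

For $a\in\mathcal K$, the product $(a^Tw)R_\tau$ thus depends only on $(z_t,\omega_t,\omega_{t+1})$, and is independent of $\phi_{t-1}$. Hence, $\ker H_0=\mathcal K$. The remainder of Methods C uses only this equality, relevance, and convergence of the moments, so it applies unchanged. ∎
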